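# Lower Bounds for Batch-Switching Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-Switching Policy Iteration (BSPI) solves a Markov Decision Problem (MDP) by cutting a fixed list of its states into batches of size $b$ and improving one batch at a time. For MDPs with $n$ states and 2 actions per state, Kalyanakrishnan, Mall and Goyal [2016] prove exponential upper bounds whose base falls from 2 at $b=1$ to 1.6479 at $b=7$. We ask how much further the base can fall.

We show that no batch size, constant or growing with $n$, brings it below $\sqrt{\varphi}>1.272$, where $\varphi$ is the golden ratio. In fact, a single 2-action MDP, with one indexing and one initial policy, forces $\varphi^{n/2}/4$ iterations for every $b\ne3$, and $2^{n/3}/4$ for $b=3$. We also allow an arbitrary switching rule inside the batch. When $b$ divides $n$, every such rule can be forced to take $(b+1)^{n/b}$ iterations, and no larger bound holds for all rules. Hence the known upper bound of $3^{n/2}$ for $b=2$ and even $n$ is exact. Finally, we give an instance on which the number of iterations grows exponentially with $b$, as $b$ ranges over the even divisors of $n$.

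## 1 Introduction

A Markov Decision Problem (MDP) [Puterman, 1994] describes an agent that moves at random among states and collects rewards. It is a tuple $(S,A,R,T,\gamma)$. Taking action $a\in A$ in state $s\in S$ earns $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. Rewards are discounted by $\gamma\in[0,1)$. Throughout, $S=\{s_1,\dots,s_n\}$ with $n\ge2$, and $A=\{0,1\}$, so that a *policy* $\pi:S\to A$ is a bit-string. The *value* $V^\pi(s)$ is the expected discounted reward from following $\pi$ from $s$. The planning problem is to find a policy that maximises every value.

Policy Iteration (PI) solves this problem by repeatedly switching the actions at some "improvable" states. Howard's PI [Howard, 1960] switches all of them. Batch-Switching Policy Iteration (BSPI) [Kalyanakrishnan *et al.*, 2016] switches only those in one batch of $b$ consecutive states. With $b=7$ it needs $O(1.6479^n)$ iterations. Its proven bounds improve as $b$ goes from 1 to 7, and its observed running times keep improving beyond that.

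These findings suggest three ways to do better: sharpen the analysis, change the rule used inside a batch, or enlarge the batch. We prove a limit on each.

- **Analysis.** For $b=2$ and even $n$, the published bound is attained exactly (Corollary 6).
- **Rule.** If $b$ divides $n$, there is an MDP on which every rule for switching inside the batch takes $(b+1)^{n/b}$ iterations. A rule with unlimited knowledge of the MDP need never take more (Theorem 5).
- **Batch size.** Let $\varphi=(1+\sqrt5)/2$. For every $n$ and every $b\le n$, BSPI can take $\varphi^{n/2}/4$ iterations. One MDP and one initial policy serve for all $b\neq3$ (Theorem 12).

The third result is our main contribution. Its case $b=n$ is a lower bound of $\Omega(1.272^n)$ for Howard's PI on 2-action MDPs. As usual in worst-case analysis, the indexing of the states is part of the instance. Our MDPs are stochastic, and their discount factors approach 1 as $n$ grows.

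Section 2 reviews BSPI and earlier bounds. Section 3 introduces a device for specifying MDPs. Section 4 treats arbitrary rules inside a batch, and Section 5 treats arbitrary batch sizes. Section 6 concludes.

## 2 Policy Iteration

In this section, we define the algorithms under study and survey what is known about them.

**Policy Improvement.** Let $Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s')$. State $s$ is *improvable* under $\pi$ if $Q^\pi(s,1-\pi(s))>V^\pi(s)$. We denote the set of such states by $\mathbf{IS}(\pi)$. Write $\pi\succeq\pi'$ if $V^\pi\ge V^{\pi'}$ at every state, and $\pi\succ\pi'$ if also $V^\pi\ne V^{\pi'}$. The following fact is standard [Kalyanakrishnan *et al.*, 2016, Sections 2 and 3].

**Proposition 1** (Policy improvement). *Let $\pi\neq\pi'$. If the two policies differ only on $\mathbf{IS}(\pi)$, then $\pi'\succ\pi$. If they agree on $\mathbf{IS}(\pi)$, then $\pi\succeq\pi'$.*

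**Batch Switching.** Cut the list $s_1,\dots,s_n$ into consecutive *batches* $B_1,\dots,B_m$ of size $b$, the last possibly smaller. The *active* batch is the last one that contains an improvable state. A run of PI is *batch-restricted* if each step switches a non-empty set of improvable states in the active batch. BSPI always switches all of them. The number of *iterations* of a run is the number of policies it visits.

**Theorem 2** (Upper bound [Kalyanakrishnan *et al.*, 2016, Theorem 9]). *If $b$ divides $n$, BSPI takes at most $\tau(b)^{n/b}$ iterations, where $\tau(1),\dots,\tau(7)$ are $2,3,5,8,13,21,33$.*

Here $\tau(b)$ is a combinatorial upper bound for Howard's PI on $b$ states. The value $\tau(7)$ was computed by Gerencsér *et al.* [2015]. A randomised variant of BSPI takes $O(1.6001^n)$ expected iterations [Taraviya and Kalyanakrishnan, 2019].

**Lower Bounds.** Earlier work covers the two extreme batch sizes. For $b=1$, the construction of Melekopoglou and Condon [1994] gives $\Omega(2^n)$ iterations on $n$ decision states; see also Ashutosh *et al.* [2020].

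For $b=n$, Fearnley [2010] and Hollanders *et al.* [2012] obtain $\Omega(2^{n/7})$ iterations, using a growing number of actions per state. Zhong and Ye [2026] recently proved an exponential bound with two actions, even for deterministic MDPs. They obtain $\Omega(2^d)$ iterations from $118d+9$ states, of which $16d+1$ offer a choice. Counting only the latter, the base is $2^{1/16}<1.05$. Schurr and Szabó [2005] obtain base $\sqrt2$ on acyclic unique sink orientations of cubes, and Gerencsér *et al.* [2015] obtain 1.4269 on order-regular matrices. These last two results concern relaxations, and do not supply MDPs.

We know of no published lower bound aimed at intermediate batch sizes. Padding the MDPs above with dummy states gives $2^{\Omega(n/b)}$ and $2^{\Omega(b)}$ iterations, which is only $2^{\Omega(\sqrt n)}$ when $b\approx\sqrt n$.

## 3 Affine Systems

Our constructions are easier to describe if the worth of an action may depend *negatively* on the values of other states. In this section, we show that this costs no extra states, provided the dependence is weak.

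For an affine function $\ell(w)=c_0+\sum_{t\in S}c_tw(t)$ of $w\in\mathbb R^S$, let $\|\ell\|=\sum_{t\in S}|c_t|$. Call $\ell$ *light* if $\|\ell\|\le1/(4n)$. An *affine system* assigns to each state $s$ and action $a$ a function

$$f_{s,a}(w)=(1-\lambda)\,w(s')+\lambda\,\ell(w),$$

where $\lambda\in(0,1]$, the state $s'$ and the light function $\ell$ may all depend on $(s,a)$.

**Lemma 3** (Realisation). *For every affine system there is a discounted MDP on the same states with the following property. For each policy $\pi$, the equations $w(s)=f_{s,\pi(s)}(w)$, $s\in S$, have a unique solution $w^\pi$, and*

$$s\in\mathbf{IS}(\pi)\iff f_{s,1-\pi(s)}(w^\pi)>w^\pi(s).$$

*Proof.* For $V\in\mathbb R^S$, put $\mu=\frac1{2n}\sum_tV(t)$ and $w(t)=V(t)-\mu$. The map $V\mapsto w$ is a linear bijection. Fix $(s,a)$, and let $C=\sum_{t\in S}c_t$ and $\nu_t=c_t+(1-C)/(2n)$. Then

$$f_{s,a}(w)+\mu=\lambda c_0+(1-\lambda)V(s')+\lambda\sum_t\nu_tV(t).$$

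Lightness gives $\nu_t>0$. The coefficients of $V$ on the right sum to $1-\kappa$, where $\kappa=\lambda(1-C)/2\in(0,1)$.

We equalise these sums by the usual device of adding self-loops. Let $1-\gamma$ be the least $\kappa$ over all $(s,a)$. For each $(s,a)$, put $\theta=(1-\gamma)/\kappa\in(0,1]$ and define

$$R(s,a)=\theta\lambda c_0,\qquad \gamma T(s,a,t)=(1-\theta)\mathbf 1[t=s]+\theta\big((1-\lambda)\mathbf 1[t=s']+\lambda\nu_t\big).$$

Then $T(s,a,\cdot)$ is a probability distribution, and for every $V$,

$$R(s,a)+\gamma\sum_tT(s,a,t)V(t)-V(s)=\theta\big(f_{s,a}(w)-w(s)\big).$$

Both claims follow, since Bellman's equations for $\pi$ have the unique solution $V^\pi$. □

From now on we specify MDPs by affine systems. When a policy $\pi$ is understood, all functions are evaluated at $w=w^\pi$.

## 4 Arbitrary Rules Within a Batch

To defeat every rule, we leave it no choice: each batch will have at most one improvable state. Ashutosh *et al.* [2020] use a chain with this property to force a linear number of iterations. We need a chain that can be traversed in both directions, and that reverses all later chains whenever it moves.

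Let $b_j=|B_j|$, $\zeta=1/(8n^2)$ and $\lambda=(\zeta/2)^n/(8n)$. Batch $B_j$ is a corridor whose exits are worth $-d_j$ and $d_j$, for an affine function $d_j$. Write $x_1,\dots,x_{b_j}$ for the entries of $w$ on $B_j$, and put $x_0=-d_j$ and $x_{b_j+1}=d_j$. At the $i$th state of $B_j$:

- action 0 has the function $x_0$ if $i=1$, and $(1-\lambda)x_{i-1}-\lambda$ otherwise;
- action 1 has the function $x_{b_j+1}$ if $i=b_j$, and $(1-\lambda)x_{i+1}-\lambda$ otherwise.

The corridors are linked by

$$d_1=\frac12,\qquad d_{j+1}=\frac\zeta2\sum_{i=0}^{b_j}(-1)^i(x_{i+1}-x_i).$$

Inductively, $\|d_{j+1}\|\le\zeta(n+\|d_j\|)\le1/(4n)$, so this is an affine system. We say that $B_j$ is at *position* $t$ if its actions are $0^t1^{b_j-t}$.

**Lemma 4** (Forced moves). *Suppose every batch $B_j$ is at some position $t_j$. Then $d_j$ has sign $(-1)^{t_1+\dots+t_{j-1}}$. If $d_j>0$, the improvable states of $B_j$ consist of its $t_j$th state (none if $t_j=0$). If $d_j<0$, they consist of its $(t_j+1)$st state (none if $t_j=b_j$).*

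*Proof.* We show by induction that also $\frac12(\zeta/2)^{j-1}\le|d_j|\le\frac12$. Write $d=d_j$ and $t=t_j$, and note that $4n\lambda\le|d|$. The equations of $B_j$ give

$$x_i=\begin{cases}-1+(1-\lambda)^{i-1}(1-d),&1\le i\le t,\\ -1+(1-\lambda)^{b_j-i}(1+d),&t<i\le b_j.\end{cases}$$

The differences $x_{i+1}-x_i$ sum to $2d$, and those with $i\ne t$ are at most $2\lambda$ in magnitude. Hence

$$|d_{j+1}-(-1)^t\zeta d|\le2n\lambda\zeta\le\zeta|d|/2,$$

which gives the required sign and magnitude of $d_{j+1}$.

At a state $i<t$, the other action is worth $(1-\lambda)x_{i+1}-\lambda<x_{i+1}<x_i$, so the state is not improvable. States $i>t+1$ are symmetric. At state $t$, the current action is worth within $|d|/2$ of $-d$, and the other within $|d|/2$ of $d$. So state $t$ is improvable exactly when $d>0$. Symmetrically, state $t+1$ is improvable exactly when $d<0$. □

**Theorem 5** (Best possible rule). *Let $1\le b\le n$ and $N=\prod_j(b_j+1)$, so that $N=(b+1)^{n/b}$ if $b$ divides $n$.*

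1. *There are an $n$-state, 2-action MDP and an initial policy from which every batch-restricted run takes $N$ iterations.*
2. *On every $n$-state, 2-action MDP, from every initial policy, some batch-restricted run takes at most $N$ iterations.*

*Proof.* (1) In the MDP above, call $B_j$ *spent* if it has no improvable state, and *fresh* if it is at the opposite end of its range of positions. The sign of $d_j$ depends only on earlier positions, so we can start with every batch fresh.

We claim that if $B_j,\dots,B_m$ are fresh, the run makes them all spent before touching an earlier batch, visiting $\prod_{i\ge j}(b_i+1)$ policies in all. Use backward induction on $j$. First the later batches become spent. Then $B_j$ moves by one position. By Lemma 4, this reverses the sign of every later $d_i$, so the later batches are fresh again. They therefore run once for each of the $b_j+1$ positions of $B_j$.

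(2) For each $j$ and each assignment $z$ of actions to $B_1,\dots,B_{j-1}$, fix a policy $\pi_z$ that is optimal among policies with prefix $z$. Suppose $B_j$ is active at a policy $\pi$ with prefix $z$. Then $\pi$ can be improved without changing $z$, so $\pi\not\succeq\pi_z$. By Proposition 1, the two policies differ at a state of $\mathbf{IS}(\pi)$. This state lies neither in the prefix nor in a later batch, so it lies in $B_j$. Switch that state alone.

While the prefix remains $z$, this rule switches each state of $B_j$ at most once. Backward induction on $j$ bounds the number of iterations by $N$. □

The rule in part 2 consults optimal policies, so it is not a practical algorithm. It shows that part 1 cannot be strengthened. Combining part 1 with Theorem 2 settles the case $b=2$.

**Corollary 6** (Exact complexity). *For even $n$, the worst case of BSPI with $b=2$ on $n$-state, 2-action MDPs is exactly $3^{n/2}$ iterations.*

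## 5 One MDP for Every Batch Size

The base $(b+1)^{1/b}$ tends to 1 as $b$ grows. A uniform bound therefore needs long runs inside each batch as well, wherever the batch boundaries fall.

We arrange the states in pairs. A pair can gain a great deal by having its two states point at each other, but each single switch towards this arrangement looks almost worthless. A faint signal from later pairs can therefore keep the two states out of step until the later pairs have finished.

Three earlier ideas are at work here. Hiding a large gain behind a small advantage is due to Friedmann [2009] and Fearnley [2010]. Making two coordinates oscillate while the others run is due to Schurr and Szabó [2005]. Letting each bit reverse the preferences of all later bits goes back to Klee and Minty [1972] and, for MDPs, to Melekopoglou and Condon [1994].

**Construction.** Let $k=\lfloor n/2\rfloor$. For $1\le i\le k$, *level* $i$ consists of $u_i=s_{2i-1}$ and $v_i=s_{2i}$. If $n$ is odd, both actions of $s_n$ have the function 0, so that $s_n$ is never improvable. Put

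$$\eta=\frac1{100n},\quad\delta=\eta^{k+1},\quad D_i=\eta^i,\quad\varepsilon_i=\delta^{2(k-i+1)},\quad e_i=\varepsilon_iD_i.$$

The large gains have scale $D_i$, which decreases with $i$. The small advantages have scale $e_i$, which increases: $e_i\le\delta\eta\,e_{i+1}$. Define the affine functions

$$h_1=0,\qquad h_{i+1}=\eta\big(D_i-h_i-w(u_i)+\tfrac12w(v_i)\big),\qquad P_i=2D_i-4h_i,$$

$$g_i=(1-\varepsilon_i)w(v_i)+\varepsilon_iP_i-w(u_i),\qquad y=\delta\sum_{i=1}^kg_i.$$

The system is

$$\begin{aligned}f_{u_i,1}&=(1-\varepsilon_i)w(v_i)+\varepsilon_iP_i,&\qquad f_{u_i,0}&=4e_i-h_i,\\ f_{v_i,1}&=(1-\varepsilon_i)w(u_i)+\varepsilon_iP_i,&f_{v_i,0}&=y.\end{aligned}$$

We have $\|h_i\|\le2\eta$, $\|P_i\|\le8\eta$ and $\|y\|\le2k\delta$, so these functions are light. Let $M_n$ be the MDP given by Lemma 3. Its rewards, probabilities and discount factor are rationals of $O(n^2\log n)$ bits each.

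**Types.** Under a policy $\pi$, each level has a *sign*, and its *type* is the pair of bits $\pi(u_i)\pi(v_i)$ marked with that sign. A level is *settled* if its type is $11^+$ or $10^-$. Level 1 has sign $+$. Level $i+1$ has sign $+$ if level $i$ is settled, and sign $-$ otherwise.

A policy is *regular* if no level has type $01^-$. It is *clean* if every $u_i$ takes action 1; clean policies are regular. Level $i$ is *quiet* if $|y|\le e_i$, and *loud* if $y\ge10e_i$. The next two lemmas justify Table 1.

*Table 1: Nominal values (in units of $D_i$) and improvable states.*

| Type | $w(u_i)$ | $w(v_i)$ | $h_i$ | Improvable states |
|---|---|---|---|---|
| $11^+$ | 2 | 2 | 0 | none |
| $10^-$ | 0 | 0 | 1 | none |
| $11^-$ | −2 | −2 | 1 | both |
| $00^-$ | −1 | 0 | 1 | only $u_i$ |
| $10^+$ | 0 | 0 | 0 | both if quiet |
| $01^+$ | 0 | 0 | 0 | only $u_i$ if quiet; both if loud |
| $00^+$ | 0 | 0 | 0 | only $v_i$ if quiet; only $u_i$ if loud |

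Let $\Delta_i$ be $h_i$ minus its nominal value. Then $P_i=\pm2D_i-4\Delta_i$, according to the sign of the level. We drop the index $i$ when discussing a single level.

**Lemma 7** (Nominal values). *Under a regular policy, $|y|\le\eta D_k$, and for every $i$,*

$$|\Delta_i|\le(|y|+e_i)/10.\tag{1}$$

*Moreover, $w(u_i)$, $w(v_i)$ and $h_i$ are within $D_i/25$ of their nominal values.*

*Proof.* The two equations of a level give the following.

| Actions | $w(u)$ | $w(v)$ |
|---|---|---|
| 11 | $P$ | $P$ |
| 10 | $(1-\varepsilon)y+\varepsilon P$ | $y$ |
| 01 | $4e-h$ | $(1-\varepsilon)(4e-h)+\varepsilon P$ |
| 00 | $4e-h$ | $y$ |

So in each of the seven types, $w(u)$ and $w(v)$ differ from their nominal values by at most

$$4|\Delta|+|y|+6e.\tag{2}$$

At the nominal values, $D-h-w(u)+\frac12w(v)$ equals 0 for the two settled types and $D$ for the other five. Multiplying by $\eta$ gives exactly the nominal value of the next $h$. Therefore

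$$|\Delta_{i+1}|\le\eta\,(7|\Delta_i|+1.5|y|+9e_i).$$

Since $\Delta_1=0$, $\eta\le1/200$ and $e_i\le e_{i+1}$, inequality (1) follows by induction.

Next, $g=0$ whenever $u$ takes action 1. Otherwise, substitution gives

$$g=\begin{cases}\varepsilon(2-\varepsilon)(2D-4e-3\Delta)&\text{for }01^+,\\ (1-\varepsilon)y-2e+(1-4\varepsilon)\Delta&\text{for }00^+,\\ D+(1-\varepsilon)y-6e+(1-4\varepsilon)\Delta&\text{for }00^-.\end{cases}\tag{3}$$

By (1), $|g_i|\le2D_i+2|y|$ in every case. Thus $|y|\le\delta(4\eta+2k|y|)$, which gives $|y|\le\delta=\eta D_k$. Now $|y|$ and $e_i$ are both at most $\eta D_i$, so (2) is at most $8\eta D_i\le D_i/25$. The same bound holds for $|\Delta_i|$. □

From (3) and Lemma 7 we obtain

$$3e\le g\le5e\ \text{ for }01^+,\qquad|g|\le2|y|+3e\ \text{ for }00^+,\qquad g\ge D/2\ \text{ for }00^-.\tag{4}$$

**Lemma 8** (Improvable states). *Under a regular policy, the improvable states are as listed in Table 1.*

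*Proof.* Up to errors below $D/10$, the function $f_{v,0}$ equals 0, and $f_{u,0}$ equals 0 or $-D$ according as the sign is $+$ or $-$. Comparing these with the nominal values decides both states in types $11^\pm$, and the state $u$ in type $10^-$.

In types $10^\pm$, we have $f_{v,1}-w(v)=\varepsilon(2-\varepsilon)(P-y)$, which has the sign of the level. In types $01^+$ and $00^-$, we have $f_{u,1}-w(u)=g>0$ by (4). In type $00^-$, we have $f_{v,1}<-D/2<w(v)$.

The remaining comparisons are

$$\begin{aligned}f_{u,1}-f_{u,0}&=(1-\varepsilon)y-2e+(1-4\varepsilon)\Delta&&\text{in types }10^+\text{ and }00^+,\\ f_{v,0}-f_{v,1}&=y-(6-4\varepsilon)e+(1+3\varepsilon)\Delta&&\text{in types }01^+\text{ and }00^+.\end{aligned}$$

If the level is quiet, (1) gives $|\Delta|\le e/5$, and both differences are negative. If it is loud, then $e\le y/10$ and $|\Delta|\le0.11y$, and both are positive. □

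A level of type $01^+$ is one switch away from settling, and the signal $y$ can veto this move. The next lemma says when it does.

**Lemma 9** (Veto). *Consider a regular policy.*

1. *If it is clean, every level is quiet.*
2. *If some level has type $00^-$, every level is loud.*
3. *Suppose all levels whose $u$-state takes action 0 have type $01^+$, and $l$ is the last of them. Then level $l$ is quiet and all earlier levels are loud.*
4. *If exactly one $u$-state takes action 0, and its level has type $00^+$, that level is quiet.*

*Proof.* In case 1, $y=0$.

In case 2, (4) shows that some $g_i$ is at least $D_k/2$, while every $g_i$ is at least $-2|y|-3e_k\ge-5\eta D_k$. So $y\ge\delta D_k/4\ge10e_k$.

In case 3, (4) gives $3\delta e_l\le y\le5k\delta e_l\le e_l$. For $i<l$, we have $10e_i\le10\delta\eta e_l\le y$.

In case 4, $|y|\le\delta(2|y|+3e)$, so $|y|\le e$. □

For example, with $n=4$ and initial policy $1011$, Howard's PI visits

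$$10\,11\to01\,00\to10\,10\to01\,10\to11\,10\to11\,01\to11\,11.$$

Level 1 is vetoed at the second policy, because level 2 has type $00^-$. It is allowed to settle at the fourth, and this unsettles level 2 again.

**Blocks.** Fix the batch size. The levels whose $v$-states lie in a given batch form a *block*; we ignore empty blocks. A block is *cut* if its first $u$-state lies in the preceding batch, and *whole* otherwise. A *step* of a block switches all improvable states of its levels, except the first $u$-state if the block is cut.

The *input* of a sequence of consecutive levels is the sign of its first level. Its *output* is $+$ if its last level is settled, and $-$ otherwise. Its *word* is the string of actions at its $v$-states.

Under a clean policy, $p$ consecutive levels are all settled exactly when their word is $1^p$ for input $+$, or $01^{p-1}$ for input $-$. We call them *primed* if they hold the word belonging to the opposite input. In that case the first has type $10^+$ or $11^-$, and the others have type $11^-$.

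Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Lemma 10** (One block). *Start from a clean policy in which a block of $p$ levels is primed, and repeatedly apply steps of this block. Between steps, allow later levels to change, provided that their $u$-states take action 1 whenever a step is made. Then:*

1. *Every step is non-empty until all levels of the block are settled, which eventually happens.*
2. *The output changes only at steps that produce a clean policy.*
3. *The output rises from $-$ to $+$ exactly $F_{p+1}$ times if the block is whole and has input $+$, and exactly $F_p$ times otherwise.*

*Proof.* Levels outside the block have $u$-action 1 at every step, so they affect neither regularity nor the cases of Lemma 9.

*Whole blocks.* Consider a clean policy with an unsettled level in the block. All levels are quiet, so one step turns $11^-$ into $00^-$ and $10^+$ into $01^+$. Settled levels do not move, and no sign changes.

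If some level now has type $00^-$, all levels are loud, and the next step sends every unsettled level of the block to $10$. Otherwise, by Lemma 9(3), it sends the last unsettled level of the block to $11$ and the other unsettled levels to $10$. The policy is then clean again, which proves part 2. The two steps form a *round*, with the following effect on the word.

> If the block has levels of type $11^-$, all their bits become 0. Otherwise, the bit of its last level of type $10^+$ becomes 1.

In particular, suppose the first level does not have type $11^-$. Then, until the other levels are all settled, rounds act on them as on a block of $p-1$ levels.

Let $r^\pm(p)$ be the number of rises from the primed word with input $\pm$. We prove termination and compute $r^\pm(p)$ by induction. For $p=1$, one round settles the level, and $r^+(1)=r^-(1)=1$. Let $p\ge2$.

With input $+$, the word is $01^{p-1}$. The last $p-1$ levels are primed with input $-$, and run until settled. The next round settles the first level, leaving the others primed with input $+$. Hence $r^+(p)=r^-(p-1)+r^+(p-1)$.

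With input $-$, the first round turns $1^p$ into $0^p$. This settles the first level, and leaves the word $0^{p-1}$ with input $+$. If $p=2$, this word is primed and the output is still $-$. If $p\ge3$, it is the word reached after one round from the primed word $01^{p-2}$ with input $+$, whose output is also $-$. Either way, $r^-(p)=r^+(p-1)$.

Thus $r^+(p)=F_{p+1}$ and $r^-(p)=F_p$.

*Cut blocks.* The first step switches only the $v$-state of the first level, which settles that level for good. It also sends all other levels to $00$. If $p=1$, we are done, with one rise.

If $p=2$, the second level has type $00^+$. By Lemma 9(4) and then 9(3), it moves to $01^+$ and then to $11^+$. There is one rise, at the last step.

If $p\ge3$, the other levels have types $00^+,00^-,\dots,00^-$, so the output is still $-$. By Lemma 9(2), the next step sends them all to $10$. We now have a settled first level followed by the word $0^{p-1}$ with input $+$. This is the situation of a whole block with input $-$ after its first round, so there are $F_p$ rises in all. □

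Let $J_1,\dots,J_L$ be the blocks in order. Write $r_j^\pm$ for the number of rises of $J_j$ given by Lemma 10, and put $\rho_j=r_j^++r_j^-$. For a block of $p$ levels,

$$\rho_j=F_{p+2}\ \text{ if it is whole},\qquad\rho_j=2F_p\ \text{ if it is cut}.\tag{5}$$

**Lemma 11** (All blocks). *Suppose BSPI is at a clean policy in which the levels of $J_j\cup\dots\cup J_L$ are primed with input $\sigma$. Then it makes only steps of these blocks until all their levels are settled, and it makes at least $r_j^\sigma\prod_{i>j}\rho_i$ such steps.*

*Proof.* Every state in the batch of $J_j$, or in a later batch, belongs to $J_j$, belongs to a later block, or is the dummy state. So whenever all later blocks are settled, a non-empty step of $J_j$ is exactly the step that BSPI takes.

We use backward induction on $j$. For $j=L$, the claim follows from Lemma 10, since each rise takes a step.

Let $j<L$. Initially, the output of $J_j$ is $-$, and the later levels are primed with input $-$. By induction, BSPI first settles them. It then makes steps of $J_j$. A step that preserves the output leaves the later levels settled. A step that changes the output produces a clean policy in which the later levels are primed, and BSPI settles them again before returning to $J_j$.

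By Lemma 10, the successive outputs of $J_j$ are $-,+,\dots,-,+$, with $r_j^\sigma$ of each sign. So the induction hypothesis applies $r_j^\sigma$ times with each input, which gives the bound. □

We can now prove our main result.

**Theorem 12** (Every batch size). *Let $n\ge2$ and $1\le b\le n$. On $M_n$, from the policy $101^{n-2}$, BSPI takes at least $\varphi^{n/2}/4$ iterations if $b\ne3$, and at least $2^{n/3}/4$ if $b=3$. For every $b$, its worst case over $n$-state, 2-action MDPs is at least $\varphi^{n/2}/4$.*

*Proof.* The initial policy is clean, and its levels are primed with input $+$. Since $r_1^+\ge\rho_1/2$, Lemma 11 gives at least $\frac12\prod_j\rho_j$ iterations. We bound this product using (5) and the inequality $F_t\ge\varphi^{t-2}$.

If $b$ is even, all blocks are whole, and $\prod_j\rho_j\ge\varphi^k$.

Suppose $b=2q+1$ with $q\neq1$. Each successive group of $2q+1$ levels consists of a whole block of $q$ levels (absent if $q=0$) and a cut block of $q+1$ levels. It contributes the factor $2F_{q+1}F_{q+2}$. For $q=0$, this is $2>\varphi$. For $q\ge2$, we use $F_t\ge3\varphi^{t-4}$, which holds for $t=3,4$ and hence for all $t\ge3$. Since $\varphi^6<18$,

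$$2F_{q+1}F_{q+2}\ge18\varphi^{2q-5}>\varphi^{2q+1}.$$

The levels left over at the end form at most one whole block and one cut block. A cut block of $p$ levels contributes $2F_p\ge\frac34\varphi^p$. Thus $\prod_j\rho_j\ge\frac34\varphi^k$.

So for every $b\ne3$, the number of iterations is at least $\frac38\varphi^{(n-1)/2}>\varphi^{n/2}/4$.

If $b=3$, there are at least $2k/3$ blocks, each with $\rho_j=2$. The number of iterations is at least $2^{2k/3-1}\ge2^{n/3}/4$. For this batch size, Theorem 5 supplies another MDP with $\prod_j(b_j+1)\ge4^{n/3}>\varphi^{n/2}$ iterations, which proves the last claim. □

**Effect of Batch Size.** Table 2 sets our lower bounds beside the upper bounds of Theorem 2.

*Table 2: Base of the exponent in the worst case of BSPI.*

| $b$ | Lower bound | Upper bound |
|---|---|---|
| 1 | 2 | 2 |
| 2 | $\sqrt3$ | $\sqrt3$ |
| 3 | 1.5874 | 1.7100 |
| 4 | 1.4953 | 1.6818 |
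| 5 | 1.4309 | 1.6703 |
| 6 | 1.3830 | 1.6611 |
| 7 | 1.3459 | 1.6479 |
| best choice of $b$ | 1.2720 | 1.6479 |

On random MDPs, Kalyanakrishnan *et al.* [2016] observe that larger batches need fewer iterations. Listing the states of $M_n$ backwards produces the opposite trend.

**Proposition 13** (Larger batches can be slower). *Let $b=2p$ divide $n$. Index the states of $M_n$ in reverse order, and start with action 1 at every $u_i$ and action 0 at every $v_i$. Then the number of iterations of BSPI is exactly*

$$1+\frac{2n}{b}\,(F_p+F_{p+2}-2)=\Theta\Big(\frac nb\,\varphi^{b/2}\Big).$$

*Proof.* Each batch consists of $p$ complete levels, and earlier levels now take priority. Settled levels have no improvable states, and signs depend only on earlier levels. So BSPI treats each batch once, starting from the word $0^p$ with input $+$, in the rounds described in the proof of Lemma 10.

Let $z_p$ be the number of rounds this takes. Directly, $z_1=1$ and $z_2=2$. For $p\ge3$, the second level is settled, and the last $p-2$ levels first take $z_{p-2}$ rounds. Two more rounds give $001^{p-2}\to101^{p-2}\to10^{p-1}$, after which $z_{p-1}$ rounds remain. Hence $z_p=z_{p-1}+z_{p-2}+2$, whose solution is $z_p=F_p+F_{p+2}-2$. There are $n/b$ batches and two steps per round. □

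On this instance, BSPI with $b=2$ takes $n+1$ iterations, whereas Howard's PI takes $\Theta(\varphi^{n/2})$.

## 6 Conclusion

We have shown that no choice of batch size makes BSPI subexponential on 2-action MDPs. The best base obtainable by tuning $b$ lies between 1.272 and 1.6479. Running all batch sizes side by side does not avoid exponential behaviour either, since one instance is hard for all of them. For a fixed $b$, no change to the rule inside the batch takes the base below $(b+1)^{1/b}$, and for $b=2$ both the original rule and its analysis are optimal.

The exact base remains open for every $b\ge3$. Our results also do not decide whether Howard's PI obeys a bound of $O(1.6479^n)$ on MDPs. They do show that a subexponential variant of BSPI must change more than the batch size, for instance by reordering the states, or by combining growing batches with a different rule inside them.

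## References

[Ashutosh *et al.*, 2020] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, and S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. arXiv:2009.07842, 2020.

[Fearnley, 2010] J. Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP*, 2010.

[Friedmann, 2009] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proc. LICS*, 2009.

[Gerencsér *et al.*, 2015] B. Gerencsér, R. Hollanders, J.-C. Delvenne, and R. M. Jungers. A complexity analysis of policy iteration through combinatorial matrices arising from unique sink orientations. arXiv:1407.4293, 2015.

[Hollanders *et al.*, 2012] R. Hollanders, J.-C. Delvenne, and R. M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. In *Proc. CDC*, 2012.

[Howard, 1960] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

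[Kalyanakrishnan *et al.*, 2016] S. Kalyanakrishnan, U. Mall, and R. Goyal. Batch-switching policy iteration. In *Proc. IJCAI*, 2016.

[Klee and Minty, 1972] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*. Academic Press, 1972.

[Melekopoglou and Condon, 1994] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6(2):188–192, 1994.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Schurr and Szabó, 2005] I. Schurr and T. Szabó. Jumping doesn't help in abstract cubes. In *Proc. IPCO*, 2005.

[Taraviya and Kalyanakrishnan, 2019] M. Taraviya and S. Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI*, 2019.

[Zhong and Ye, 2026] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
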